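# Dynamic Choice Over Menus with Several Good Tools

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker rents subsets of $n$ tools over time. Good tools yield rewards at a common Poisson rate, bad tools yield nothing, and all tools have the same rental rate. Any number of tools may be good, so exploration need not end with the first success. For exchangeable priors, I study the rule that rents *all* unproven tools until their common posterior falls to the cutoff of the *one-tool* problem, and then drops them all. This rule is optimal at every rental rate if and only if the number of good tools is ultra-log-concave. In particular, it solves the problem in which exactly $k$ of the $n$ tools are good: exploration ends after a predetermined number of discoveries, and the value has a closed form. For priors that need not be exchangeable but are negatively dependent in the Rayleigh sense, quitting is optimal exactly when no unproven tool is above the one-tool cutoff.

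**Keywords:** Multi-choice bandits, experimentation, correlated arms, negative dependence

**JEL Classification Numbers:** C61, D83

## 1 Introduction

Picture a consultancy with twenty experts on trial. Its manager knows that six of them can win business, but not which six. Everyone on staff draws a wage, and a good expert reveals herself only by eventually landing a client. Whom should the manager keep, and for how long? A laboratory faces the same question when it screens twenty compounds, knowing that six are active and wanting every active one it can afford to find.

In both stories, each trial is informative about all the others. A dry spell for one expert is good news about her colleagues, and a success is bad news. This suggests two ways of exploiting the correlation. The manager might stagger the trials, so that early results guide later spending. She might also try out an expert who is not worth trying on her own, for the sake of what she reveals about the rest.

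When tests are lumpy, both ideas work. Suppose that one of two tools is good, with equal odds. A test costs $\theta$, reveals the tool's type, and pays 1 if the tool is good. For $\theta\in(1/2,2/3)$, neither test is worth running by itself. Yet testing one tool, and then the other if the first is bad, earns $1-3\theta/2>0$. This is the option value familiar from the urn problem of Shepp (1969).

This paper asks whether these gains survive under Poisson learning. The setting is the rental model of Francetich (2014), without its restriction to two tools of which exactly one is good. For exchangeable priors under which the number of good tools is ultra-log-concave, neither gain survives. It is optimal to rent all unproven tools together, and to drop them together at the cutoff that would apply to a tool in isolation. Among exchangeable priors, ultra-log-concavity is also necessary for this rule to be optimal at every rental rate (Theorem 1). If the cutoff is $0.2$, the manager keeps all twenty experts until three have succeeded. She then dismisses the other seventeen, knowing that three of them are good. The description of when to quit extends to all Rayleigh priors, symmetric or not (Theorem 2).

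The one-tool cutoff is that of Keller, Rady and Cripps (2005). Klein and Rady (2011) study two negatively correlated arms, as well as three arms of which exactly one is good. The one-tool cutoff already appears in their planner's solution at low stakes, which Francetich (2018) reads as a multi-choice bandit. In search theory, Smith and Kimeldorf (1975) and Assaf and Zamir (1987) allow many hidden objects but stop at the first one found. The latter paper shows that a myopic rule can be optimal in continuous time and fail in discrete time. Wu (2026) finds that effort should be equalized across correlated approaches, again when one breakthrough ends the problem.

The difficulty added here is that exploration continues after a success. An early discovery is then valuable information for later decisions, and the main step of the proof bounds that value. I borrow the effort-equalizing plan from classical search theory (Stone, 1975), and the notions of negative dependence from Pemantle (2000) and Choe and Wagner (2006).

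Section 2 sets up the model. Section 3 derives posteriors and a Bellman inequality. Section 4 constructs a solution of that inequality and states the results. Section 5 concludes, and the appendix contains the proofs.

## 2 Framework

There are $n$ tools. Tool $j$ is good ($G_j=1$) or bad ($G_j=0$), and the decision maker (DM) does not observe $G=(G_1,\dots,G_n)$. At each instant she divides her time among menus. Only the fraction $u_j\in[0,1]$ of time spent on menus containing $j$ matters. Tool $j$ costs $cu_j$ per unit of time and yields unit rewards at rate $\lambda u_jG_j$, independently across tools given $G$. DM sees which tool produced each reward. Assume $0<c<\lambda$. A strategy is a predictable, possibly randomized, process $u$. Its payoff at discount rate $\delta>0$ is

$$\delta\,E\int_0^\infty e^{-\delta t}\sum_j u_j(t)(\lambda G_j-c)\,dt .$$

A tool is *proven* once it has produced a reward. A proven tool is profitable and its later rewards carry no information, so we may assume that it is rented forever. A first success is therefore worth $1+(\lambda-c)/\delta$.

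Define the *effort* $x_j(t)$ as $\lambda$ times the time for which $j$ has been rented while unproven. Let $X_t=\sum_jx_j(t)$, and let $N_t$ be the number of proven tools. Integrating by parts, the payoff equals

$$(\lambda+\delta-c)\int_0^\infty \delta e^{-\delta t}\,E[N_t-\theta X_t]\,dt,\qquad \theta:=\frac{c\,\delta}{\lambda(\lambda+\delta-c)}. \tag{1}$$

Call $N_t-\theta X_t$ the *surplus* at $t$. The number $\theta$ is the optimal cutoff when $n=1$. As $c$ ranges over $(0,\lambda)$, $\theta$ ranges over $(0,1)$.

Let $K=\sum_jG_j$. The prior is *exchangeable* if every set of $k$ tools has the same probability $q_k=P(K=k)/\binom nk$ of being the set of good tools. In that case, $K$ is *ultra-log-concave* (ULC) if the support of $q$ is an interval and $q_k^2\ge q_{k-1}q_{k+1}$ for $0<k<n$. Examples include constant, binomial and hypergeometric $K$, and their truncations to intervals.

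A general prior is *Rayleigh* if the $G_j$ are pairwise nonpositively correlated after every reweighting by $\prod_jy_j^{G_j}$ with all $y_j>0$. Exchangeable ULC priors and their reweightings are Rayleigh (Lemma A1).

## 3 Bayesian Updating and the Bellman Inequality

A state $(F,x)$ lists the set $F$ of proven tools and the efforts. Functions of the state ignore the coordinates of $x$ in $F$. Define

$$Z(F,x):=E\Big[\prod_{l\in F}G_l\,\exp\Big(-\sum_{l\notin F}x_lG_l\Big)\Big],\qquad Z_j(F,x):=e^{-x_j}Z(F\cup\{j\},x). \tag{2}$$

The posterior at $(F,x)$ is the prior reweighted by the expression inside the expectation. Thus an unproven tool $j$ is good with probability $\pi_j=Z_j/Z$, and it succeeds at rate $\pi_j$ per unit of effort.

Suppose the prior is exchangeable, $\ell$ tools are proven, and all the others have effort $z$. Their common posterior is

$$\bar\pi(\ell,z)=\frac{e^{-z}A_{\ell+1}(z)}{A_\ell(z)},\qquad A_\ell(z):=\sum_{a=0}^{n-\ell}\binom{n-\ell}{a}q_{\ell+a}e^{-az}.$$

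Symmetry of the prior does not by itself imply that DM should stay on these symmetric states. To rule out staggered trials, we need a bound that holds at all states.

By time $t$, no effort can exceed $\lambda t$. In view of (1), it therefore suffices to find one strategy that, for every $h$, solves the following undiscounted problem by time $h/\lambda$: maximize expected surplus, taking as long as needed, with each effort capped at $h$.

Multiply values in this capped problem by $Z$, and write $\partial_i^+$ for the right derivative in $x_i$. The Bellman inequality is

$$\partial_i^+v(F,x)+e^{-x_i}v(F\cup\{i\},x)+(Z_i-\theta Z)(F,x)\le0\qquad(i\notin F,\ x_i<h). \tag{3}$$

The three terms are the effect of no news from tool $i$, the continuation after a success, and the immediate surplus. Any nonnegative Lipschitz solution of (3) bounds every strategy in the capped problem (Lemma A2).

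## 4 Optimal Strategy

Let the prior be exchangeable. To construct a solution of (3), consider the *sweep* from $(F,x)$. A level $z$ rises from $0$ to $h$, and the effort of each unproven tool $j$ is kept at $\max\{x_j,z\}$. The *pool* at level $z$ consists of the unproven tools with $x_j\le z$. Let $m_z$ be its size and $\pi_z$ the common posterior of its members. The candidate is

$$v_h(F,x):=Z(F,x)\,E\int_0^h m_z(\pi_z-\theta)^+\,dz .$$

Summing over the set $B$ of tools proven during the sweep up to level $z$ gives

$$v_h(F,x)=\int_0^h\sum_{B\subseteq F^c}\ \prod_{l\in B}(e^{-x_l}-e^{-z})^+\sum_{\substack{j\notin F\cup B\\ x_j\le z}}(Z_j-\theta Z)^+(F\cup B,\,x\vee z)\,dz, \tag{4}$$

where $x\vee z$ is the coordinatewise maximum. This function is nonnegative and Lipschitz in $x$.

**Proposition 1.** *Let the prior be exchangeable with $K$ ULC. Then $v_h$ satisfies (3) on $[0,h]^n$. From any state with efforts at most $h$, the maximal expected additional surplus in the capped problem is $v_h/Z$. It is attained by running the sweep until level $h$, or until no unproven tool has posterior above $\theta$.*

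The issue is whether to test a tool $i$ before the sweep reaches it. The benefit is that an early success on $i$ lets DM cancel tests on other tools. The cost is that she may pay for a test that the sweep would have shown to be unprofitable. Lemma A3 shows that the benefit never exceeds the cost.

From the initial state, the stopped sweep is the following **all-or-nothing rule**:

- Rent every proven tool forever.
- Rent all unproven tools while their common posterior exceeds $\theta$.
- The first time that posterior is at most $\theta$, drop all unproven tools for good.

**Theorem 1.** *Fix $n$, $\lambda$, $\delta$ and an exchangeable prior. The all-or-nothing rule is optimal for every $c\in(0,\lambda)$ if and only if $K$ is ULC. In that case, it maximizes $E[N_t-\theta X_t]$ at every $t$, and the value of the problem is*

$$w=(\lambda+\delta-c)\int_0^\infty e^{-\delta z/\lambda}\sum_{\ell=0}^{n-1}(n-\ell)\binom n\ell(1-e^{-z})^\ell\big[e^{-z}A_{\ell+1}(z)-\theta A_\ell(z)\big]^+dz .$$

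**Corollary 1.** *Suppose exactly $k$ tools are good, all sets of size $k$ being equally likely. It is optimal to rent all tools until*

$$J=\max\Big\{0,\Big\lceil\frac{k-\theta n}{1-\theta}\Big\rceil\Big\}$$

*of them are proven, and then to keep only those. The value is*

$$w=\sum_{\ell=0}^{J-1}\frac{\lambda(\lambda+\delta-c)(k-\ell)-c\delta(n-\ell)}{\delta+\lambda(k-\ell)}\ \prod_{a=0}^{\ell-1}\frac{\lambda(k-a)}{\delta+\lambda(k-a)} .$$

For $n=2$, $k=1$ and $\lambda>2c$, this gives $\lambda-c-\delta c/(\lambda+\delta)$, the value found by Francetich (2014) at the symmetric prior.

The decision to quit can be characterized without symmetry.

**Theorem 2.** *Let the prior be Rayleigh. At any state, never again renting an unproven tool is optimal if and only if $\pi_j\le\theta$ for every unproven $j$.*

A dry spell on one tool may well lift another above $\theta$. Theorem 2 says that, starting with all tools at or below $\theta$, DM cannot profit by paying for such a dry spell.

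## 5 Conclusion

With an exchangeable prior and an ultra-log-concave number of good tools, correlation enters the optimal strategy only through Bayes' rule. DM compares the posterior with the one-tool cutoff, and never needs a menu that separates unproven tools. The example in the introduction shows that this depends on learning being gradual.

The results assume a common arrival rate and rental rate, and conclusive successes. For asymmetric Rayleigh priors, Theorem 2 says when to quit but not what to rent beforehand. For exchangeable priors that are not ULC, Theorem 1 shows that the rule fails at some rental rate, but does not identify its replacement.

## References

Assaf, D. and Zamir, S. (1987). Continuous and discrete search for one of many objects. *Operations Research Letters* 6:205–209.

Choe, Y. and Wagner, D. (2006). Rayleigh matroids. *Combinatorics, Probability and Computing* 15:765–781.

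Francetich, A. (2014). Dynamic choice over menus. Working paper, Bocconi University.

Francetich, A. (2018). Efficient multi-agent experimentation and multi-choice bandits. *Economics Bulletin* 38(4).

Keller, G., Rady, S. and Cripps, M. (2005). Strategic experimentation with exponential bandits. *Econometrica* 73:39–68.

Klein, N. and Rady, S. (2011). Negatively correlated bandits. *Review of Economic Studies* 78:693–732.

Pemantle, R. (2000). Towards a theory of negative dependence. *Journal of Mathematical Physics* 41:1371–1390.

Shepp, L. (1969). Explicit solutions to some problems of optimal stopping. *Annals of Mathematical Statistics* 40:993–1010.

Smith, F. and Kimeldorf, G. (1975). Discrete sequential search for one of many objects. *Annals of Statistics* 3:906–915.

Stone, L. (1975). *Theory of Optimal Search*. Academic Press.

Wu, N. (2026). Solving problems of unknown difficulty. arXiv:2604.00156.

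## A Proofs

Posteriors are considered only at states with $Z>0$. If $Z(F,x)=0$, every term of (3) vanishes. In the first lemma, efforts may be arbitrary real numbers. Its part (i) is known (Pemantle, 2000), and the short proof is included for completeness.

**Lemma A1.** *Let the prior be exchangeable with $K$ ULC. At every state:*

*(i) Unproven tools are pairwise nonpositively correlated. Hence a success raises the posterior of no other unproven tool.*

*(ii) For unproven $i$ and $j$, $x_i\le x_j$ implies $\pi_i\ge\pi_j$.*

*(iii) Let $U$ be a set of unproven tools. Raising the efforts of the least-tested members of $U$ at a common speed, with no success, does not increase $\max_{j\in U}\pi_j$.*

*Proof.* Sum out the unproven tools other than $i$ and $j$. This gives

$$P(G_i=a,G_j=b)\propto e^{-ax_i-bx_j}\,r_{a+b},$$

where $r$ is obtained from $(q_{|F|+l})_{l\geq 0}$ by repeated operations $r_l\mapsto r_l+yr_{l+1}$ with $y>0$. Each operation keeps the support an interval. It also preserves log-concavity, because

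$$\begin{aligned}&(r_l+yr_{l+1})^2-(r_{l-1}+yr_l)(r_{l+1}+yr_{l+2})\\&\qquad=(r_l^2-r_{l-1}r_{l+1})+y(r_lr_{l+1}-r_{l-1}r_{l+2})+y^2(r_{l+1}^2-r_lr_{l+2})\ge0 .\end{aligned}$$

Thus $r_0r_2\le r_1^2$, which is (i). Part (ii) holds because $\pi_i-\pi_j$ is a positive multiple of $(e^{-x_i}-e^{-x_j})r_1$.

For (iii), let $S$ be the number of good tools among the $m$ being tested. By (ii), their common posterior $E[S]/m$ is the largest in $U$. Its derivative in their common effort is $-\operatorname{Var}(S)/m\le0$. $\square$

**Lemma A2.** *Let $v\ge0$ be Lipschitz in $x\in[0,h]^n$ and satisfy (3). Starting from $(F,x)$, any strategy whose efforts stay at most $h$ up to a finite time $T$ gains expected surplus at most $v(F,x)/Z(F,x)$ by time $T$.*

*Proof.* Use induction on the number of unproven tools. The claim is trivial when there are none.

Condition on any randomization. Until the next success, efforts follow a deterministic nondecreasing Lipschitz path $x(t)$. Multiply probabilities by $Z(F,x(0))$. No success occurs by $t$ with weight $Z(F,x(t))$, and the first success is on $i$ at $t$ with weight $Z_i(F,x(t))\,dx_i(t)$. By the induction hypothesis and (2), $Z(F,x(0))$ times the expected gain is at most

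$$\sum_{i\notin F}\int_0^Tf_i(x(t))\,dx_i(t),\qquad f_i(x):=(Z_i-\theta Z)(F,x)+e^{-x_i}v(F\cup\{i\},x).$$

By (3), the integral of $f_i$ along a segment in direction $i$ is at most the decrease of $v(F,\cdot)$ along that segment. The $f_i$ are continuous, so we may approximate the path by staircases. The displayed sum is then at most $v(F,x(0))-v(F,x(T))\le v(F,x(0))$. $\square$

For the key lemma, fix a state $(F,x)$ and an unproven tool $i$, and put $d:=x_i$. Run the sweep up to level $d$, so that $i$ is not tested. Let $E_z$ and $P_z$ denote conditioning on the history up to level $z$, and let $p_z:=E_z[G_i]$. For $z<d$ and any pool member $j$, define

$$C_z:=E_z[(1-G_i)(G_j-\theta)],\qquad D_z:=E_z[G_i(\theta-G_j)] .$$

These do not depend on the choice of $j$, and $C_z-D_z=\pi_z-\theta$. Set both to $0$ when the pool is empty.

**Lemma A3.** *If the prior is exchangeable with $K$ ULC, then*

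$$E\int_0^d m_zD_z^+\,\mathbf 1\{C_z\ge D_z\}\,dz\ \le\ E(\theta-p_d)^+ .$$

*Proof.* For $s\in(0,1]$, let $Q_z^s$ be the posterior at level $z$ reweighted by $G_i+s(1-G_i)$. It is the posterior at the state in which the effort of $i$ is replaced by $d+\log s$. Define

$$\kappa_z:=\sup\{s\in(0,1]:Q_z^s(G_j=1)\le\theta\text{ for all unproven }j\ne i\},\qquad\sup\emptyset:=0 .$$

For fixed $s$, the largest of these probabilities is nonincreasing in $z$ along every history, by Lemma A1(i) and (iii). So $\kappa$ is nondecreasing, and we take its right-continuous version.

When the pool is nonempty, Lemma A1(ii) reduces the condition on $s$ to $sC_z\le D_z$. Hence

$$\kappa_z=D_z/C_z\quad\text{whenever } C_z>D_z>0. \tag{5}$$

Define

$$H_z:=\theta(1-p_z)\kappa_z-(1-\theta)p_z .$$

Since $\kappa_z\le1$, we have $H_z\le\theta-p_z$.

*Step 1: A level after which $H$ is nonnegative.* Put $s_z:=e^{z-d}$ and $\tilde p_z:=Q_z^{s_z}(G_i=1)$. Under $Q_z^{s_z}$, tool $i$ has effort $z$, as if it belonged to the pool. By Lemma A1, $\tilde p_z$ is the largest $Q_z^{s_z}$-posterior of any unproven tool, and it is nonincreasing in $z$.

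Let $\rho:=\inf\{z\in[0,d]:\tilde p_z\le\theta\}$, with $\inf\emptyset=\infty$, and set

$$L_z:=\theta(1-p_z)s_z-(1-\theta)p_z=\big(p_z+s_z(1-p_z)\big)(\theta-\tilde p_z).$$

For $\rho\le z\le d$, all unproven tools have $Q_z^{s_z}$-posterior at most $\theta$, so $\kappa_z\ge s_z$. Therefore

$$H_z\ge L_z\ge0\qquad(\rho\le z\le d). \tag{6}$$

*Step 2: Levels before $\rho$.* Suppose a pool member $j$ succeeds at a level $z\le\rho\wedge d$ at which $C_{z-}\ge D_{z-}>0$. In particular, $\pi_{z-}\ge\theta>0$. Tools $i$ and $j$ are symmetric under $Q_{z-}^{s_z}$, so

$$s_z\,P_{z-}(G_i=0,G_j=1)=P_{z-}(G_i=1,G_j=0).$$

Conditioning on $G_j=1$ and using this identity,

$$L_z=\frac{E_{z-}[\theta s_z(1-G_i)G_j-(1-\theta)G_iG_j]}{\pi_{z-}}=\frac{E_{z-}[G_i(\theta-G_j)]}{\pi_{z-}}=\frac{D_{z-}}{\pi_{z-}}>0 .$$

Thus $\tilde p_z<\theta$, so $z=\rho$. By (6), $H_\rho\ge D_{z-}/\pi_{z-}$.

There is consequently at most one such success. Successes arrive with intensity $m_z\pi_z$, and $H_\rho\ge0$ on $\{\rho\le d\}$. The compensation formula gives

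$$E\int_0^{\rho\wedge d}m_zD_z^+\mathbf 1\{C_z\ge D_z\}\,dz\le E\big[H_\rho\mathbf 1\{\rho\le d\}\big]. \tag{7}$$

*Step 3: Levels after $\rho$.* The process $p$ is a bounded martingale of finite variation, and $\kappa$ is bounded and nondecreasing. The product rule gives

$$dH_z=-(\theta\kappa_{z-}+1-\theta)\,dp_z+\theta(1-p_z)\,d\kappa_z .$$

The first term is a martingale increment, so

$$E\big[(H_d-H_\rho)\mathbf 1\{\rho\le d\}\big]=E\int_{(\rho,d]}\theta(1-p_z)\,d\kappa_z . \tag{8}$$

Consider an open interval of levels after $\rho$ on which the pool does not change and $C>D>0$. On it, $0<p<1$, and $\kappa=D/C$ is smooth by (5). Let $S$ be the number of good tools in the pool, and let $R:=G_i+\kappa(1-G_i)$. Throughout the interval,

$$E_z[R(S-m\theta)]=m(\kappa C-D)=0 .$$

Absent a success, raising the level by $dz$ reweights the posterior by $e^{-S\,dz}$. Differentiating this identity, and then using it once more, yields

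$$\kappa'\,mC=E_z[RS(S-m\theta)]=E_z[R(S-m\theta)^2].$$

Apply the Cauchy–Schwarz inequality separately on $\{G_i=1\}$ and $\{G_i=0\}$, and use $D=\kappa C$:

$$\kappa'\,mC\ge\frac{(mD)^2}{p}+\kappa\frac{(mC)^2}{1-p}=m^2CD\Big(\frac\kappa p+\frac1{1-p}\Big).$$

It follows that

$$\theta(1-p)\kappa'\ \ge\ mD\,\frac{\theta\kappa(1-p)+\theta p}{p}=mD\Big(1+\frac Hp\Big)\ \ge\ mD,$$

where the last step uses (6).

The levels with $C=D>0$ form a null set. Indeed, at such a level $\pi=\theta$ and $\operatorname{Var}_z(S)=E_z(S-m\theta)^2\ge(mD)^2/p>0$, so $\pi$ crosses $\theta$ with strictly negative slope. At all remaining levels, we use only $d\kappa\ge0$. Hence (8) implies

$$E\int_{\rho\wedge d}^dm_zD_z^+\mathbf 1\{C_z\ge D_z\}\,dz\le E\big[(H_d-H_\rho)\mathbf 1\{\rho\le d\}\big]. \tag{9}$$

Adding (7) and (9) bounds the integral in the statement by $E[H_d\mathbf 1\{\rho\le d\}]$. This is at most $E(\theta-p_d)^+$. $\square$

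*Proof of Proposition 1.* Fix $(F,x)$ and $i\notin F$ with $d=x_i<h$. We compute the left side of (3) from (4), raising $x_i$ to $d+\varepsilon$ and splitting the integrals by level. Write $Z=Z(F,x)$.

*Levels above $d+\varepsilon$.* Here $x_i$ enters (4) only through the factor $e^{-x_i}-e^{-z}$ in the terms with $i\in B$. As $\varepsilon\downarrow0$, the resulting derivative cancels the part of $e^{-d}v_h(F\cup\{i\},x)$ that comes from levels above $d$.

*Levels between $d$ and $d+\varepsilon$.* The terms with $j=i$ disappear, and all other terms change by $O(\varepsilon)$. The contribution to the derivative is $-Z\,E(p_d-\theta)^+$. Since $p$ is a martingale, the last term of (3) equals $Z\,E(p_d-\theta)$. These two sum to $-Z\,E(\theta-p_d)^+$.

*Levels below $d$.* Tool $i$ is neither in $B$ nor in the pool. Each term has the form $(\hat C-\hat D)^+$, where $\hat C$ and $\hat D$ are $C_z$ and $D_z$ multiplied by $Z(F\cup B,x\vee z)$. Now $\hat C$ does not depend on $x_i$, and $\hat D$ is proportional to $e^{-x_i}$. The right derivative of the term is therefore

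$$\hat D\,\mathbf 1\{C>D\}+\hat D^+\mathbf 1\{C=D\}.$$

The matching term of $e^{-d}v_h(F\cup\{i\},x)$ is $(-\hat D)^+$. By Lemma A1(i), $D\ge p(\theta-\pi)=p(D-C)$, so $D\ge0$ whenever $C\le D$. The two contributions thus sum to $\hat D^+\mathbf 1\{C\ge D\}$. We may differentiate under the integral because these terms are uniformly Lipschitz in $x_i$.

Altogether, the left side of (3) equals

$$Z\Big(E\int_0^dm_zD_z^+\mathbf 1\{C_z\ge D_z\}\,dz-E(\theta-p_d)^+\Big),$$

which is nonpositive by Lemma A3. Lemma A2 now gives the upper bound $v_h/Z$.

Finally, by Lemma A1, the largest posterior of an unproven tool never rises during the sweep, and it equals $\pi_z$ whenever the pool is nonempty. The stopped sweep therefore earns $E\int_0^hm_z(\pi_z-\theta)^+dz=v_h/Z$. $\square$

*Proof of Theorem 1.* Suppose $K$ is ULC. Under any strategy, efforts at time $t$ are at most $\lambda t$. By Proposition 1,

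$$E[N_t-\theta X_t]\le v_{\lambda t}(\emptyset,0).$$

Up to time $t$, the all-or-nothing rule is the stopped sweep with cap $\lambda t$. It therefore attains this bound at every $t$, and is optimal by (1). Substituting (4) into (1) and exchanging the integrals gives the formula for $w$.

Conversely, suppose $K$ is not ULC. Then there is $\ell\le n-2$ with $q_\ell>0$ and $P(K>\ell)>0$ for which one of the following holds:

(a) $q_{\ell+1}>0$ and $q_\ell q_{\ell+2}>q_{\ell+1}^2$;

(b) $q_{\ell+1}=0$.

The variance formula in the proof of Lemma A1(iii) does not use ULC. It shows that each $\bar\pi(a,\cdot)$ is nonincreasing, and that $\bar\pi(\ell,\cdot)$ is strictly decreasing. Moreover, $\bar\pi(\ell,z)>0$, and $\bar\pi(\ell,z)\to0$ as $z\to\infty$ because $q_\ell>0$.

In case (a), $\bar\pi(\ell+1,z)/\bar\pi(\ell,z)\to q_\ell q_{\ell+2}/q_{\ell+1}^2>1$. In case (b), $\ell+1$ successes guarantee another good tool, so $\bar\pi(\ell+1,z)\ge1/(n-\ell-1)$. In either case, we can pick $z^*>1$ such that

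$$\bar\pi(\ell,z^*)<\bar\pi(\ell+1,z^*)\qquad\text{and}\qquad\bar\pi(\ell,z^*)<\min_{a\le\ell}\bar\pi(a,1).$$

Choose $c$ so that $\theta=\bar\pi(\ell,z^*)$. With positive probability, exactly $\ell$ tools succeed before level $1$ and no others succeed by level $z^*$. On that event, the rule continues until $z^*$ and quits there.

Consider this deviation at that point. Keep all unproven tools for a further effort $\varepsilon$, or until one succeeds. If one succeeds, test one remaining tool for a small fixed effort $\eta$, or until it succeeds.

In the first phase the posterior is $\theta-O(\varepsilon)$, so the expected loss is $O(\varepsilon^2)$. The second phase occurs with probability of order $\varepsilon$. It starts from a posterior that exceeds $\theta$ by a margin bounded away from zero as $\varepsilon\downarrow0$. For small $\eta$, its expected discounted gain is therefore bounded below by a positive constant. For small $\varepsilon$, the deviation is strictly profitable. $\square$

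*Proof of Corollary 1.* A constant $K$ is ULC, and $\bar\pi(\ell,z)=(k-\ell)/(n-\ell)$. For $\ell\le k$ and $\ell<n$, this exceeds $\theta$ exactly when $\ell<J$.

While $\ell<J$ tools are proven, successes arrive at rate $\lambda(k-\ell)$, and expected surplus accrues at rate $\lambda[(k-\ell)-\theta(n-\ell)]$. The expected discounted duration of this stage is

$$\frac1{\delta+\lambda(k-\ell)}\prod_{a<\ell}\frac{\lambda(k-a)}{\delta+\lambda(k-a)} .$$

Multiplying by the surplus rate and by $\lambda+\delta-c$, and summing over stages, gives the formula. $\square$

*Proof of Theorem 2.* If some $\pi_j>\theta$, renting $j$ briefly yields positive expected discounted surplus, so quitting is not optimal.

For the converse, note that conditioning on $G_l=1$ is a limit of reweightings. The posterior on the unproven tools at any state is therefore Rayleigh. We may treat it as the prior, with marginals $p_j\le\theta$, and restart efforts at zero.

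Let $\Phi(x):=-\log E[e^{-x\cdot G}]$. Then $\partial_j\Phi(x)$ is the probability that $j$ is good under the prior reweighted by $e^{-x\cdot G}$. The actual posterior $\pi_j(t)$ is obtained from this reweighted measure, at $x=x(t)$, by conditioning on the proven tools being good. By the Rayleigh property, each successive conditioning weakly lowers the probability that $j$ is good. Hence $\pi_j(t)\le\partial_j\Phi(x(t))$ for every unproven $j$.

Efforts on proven tools are frozen. Along every history, therefore,

$$\sum_j\int_0^t\pi_j\,dx_j\ \le\ \Phi(x(t))\ \le\ \sum_jp_jx_j(t)\ \le\ \theta X_t,$$

where the middle step is Jensen's inequality. The left side is the compensator of $N_t$. Thus $E[N_t-\theta X_t]\le0$ for every strategy and every $t$. By (1), quitting is optimal. $\square$
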